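# Worst-Case Sampling and Distortion Tradeoffs for Gaussian Periodic Signals with Prescribed Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian periodic signal with $N$ known frequencies and coefficient variances $\mathsf p_1,\dots,\mathsf p_N$ is reconstructed from $M$ unfiltered samples with independent noise of variance $\sigma^2$. The sampling times may be tailored to the spectrum. We determine how large the optimal mean-square distortion can be, over all placements of the frequencies, when $N\to\infty$ with $M/N$ and $N\max_i\mathsf p_i/\sigma^2$ bounded. Up to $o(\sigma^2)$, it is the solution of
$$\mathsf D=\sum_{i=1}^N\Big(\frac1{\mathsf p_i}+\frac{M}{2(\sigma^2+\mathsf D)}\Big)^{-1}.$$
This is the lower bound of Mohammadi and Marvasti with the distortion itself added to the noise. The main result is the converse: an explicit list of frequencies, defined by divisibility by primes, for which no sampling times do asymptotically better. For equal variances and $M=2N$, the limiting normalized distortion decays as $SNR^{-1/2}$ instead of $SNR^{-1}$. In the same asymptotic regime, we find the worst case within a given lowpass band at every rate up to the Nyquist rate, provided that the noise is white in that band or that the samples are distinct points of the Nyquist grid.

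## 1. Introduction

By Landau's theorem [2], stable recovery of a signal with known spectral support requires a sampling rate at least equal to the size of that support. Samples are noisy, however, and a designer also needs to know what distortion a given rate can deliver. Uniform sampling answers this poorly for a scattered spectrum, since strong components may alias onto each other. One hopes that nonuniform sampling times, chosen with full knowledge of the spectrum, remove the loss. This paper determines how much of it can remain.

Mohammadi and Marvasti [1] posed this design problem for Gaussian periodic signals. For one band with equal variances, they solved it at low and high rates. For arbitrary variances, they proved [1, Proposition 2]
$$\mathsf D_{\min}\ \ge\ \sum_{i=1}^N\Big(\frac1{\mathsf p_i}+\frac{M}{2\sigma^2}\Big)^{-1},\tag{1}$$
with equality above the Nyquist rate. The Nyquist rate of a sparse signal can be arbitrarily large. When $M$ is comparable to $N$, the optimal distortion depends on the arithmetic of the frequencies, which (1) ignores.

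**System Model:** The signal is a sum of $N$ harmonics with independent Gaussian coefficients. The sampler and the estimator both know the frequencies and the variances. The $M$ sampling times are arbitrary real numbers. No pre-sampling filter is used unless stated otherwise.

**Overview of Main Results:** Let $\mathsf D^*$ solve the equation in the abstract.

- For all $N$, $M$, frequencies and variances, a greedy choice of times has distortion at most $\mathsf D^*$ (Theorem 1).
- Let $N\to\infty$ with $M/N$ and $N\max_i\mathsf p_i/\sigma^2$ bounded. There are frequencies for which every choice of times has distortion at least $\mathsf D^*-o(\sigma^2)$ (Theorem 2). One list serves all rates and all variance profiles in this range.
- In the same regime, confine the frequencies to a lowpass band. If the noise is white in that band, we obtain the worst-case distortion at all rates up to the Nyquist rate (Theorem 3). This includes discrete signals of odd period with independent noise.

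The lower bounds are asymptotic, and our construction needs very large $N$. They concern the worst placement, so they do not evaluate $\mathsf D_{\min}$ for a single flat band at intermediate rates. We treat only the mean of the distortion.

**Proof technique:** Shifting all frequencies by a common amount leaves the distortion of every sampling set unchanged. We build the spectrum from arithmetic progressions with prime differences, so that a random shift moves the progressions independently. A sampler tailored to this spectrum then performs as it would on a random spectrum unknown to it. Two inequalities for the random model finish the proof.

**Related works:** The equation for $\mathsf D^*$ is the one found by Tse and Hanly [3] for measurement matrices with independent entries. Limits for randomly selected Fourier matrices and frames appear in [4], [5]. Chen, Goldsmith and Eldar [6] determine the minimax capacity loss of samplers that do not know the support. In these works the measurements are not tailored to the spectrum, so they give no converse for our problem. Kipnis et al. [7] find the distortion of uniform sampling with optimized filters.

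Upper bounds in terms of the variances alone belong to optimal experimental design [8], [9]. The closest is that of Dereziński, Liang and Mahoney [10], whose determinantal distribution we use in Theorem 3(i). Theorem 1 adapts the lower barrier argument of Batson, Spielman and Srivastava [11]. Our contribution is the matching converse for point samples of stationary signals.

Converses for tailored point sampling have mostly concerned frame bounds. Kozma, Nitzan and Olevskii [12] constructed a set with no Riesz basis of exponentials. Like us, they exploit translations of the spectrum. Huang [13, Theorem 1.5] bounds the worst-case density needed for a given ratio of frame bounds, with a gap of a factor four near isometry. For two equal bands, [14] gives the least density of a tight frame. To our knowledge, the exact worst-case mean-square distortion for prescribed variances was not known.

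The interpolation in Lemma 2 is in the spirit of Franz and Leone [15]. Lemma 3 uses the size-biasing identity of Poisson approximation [16].

**Organization of the Paper:** Section 2 defines the problem and Section 3 explains the method. Section 4 contains the main results and Section 5 their extensions. The proofs are in the Appendix.

## 2. Problem Definition

Let $\ell_1,\dots,\ell_N$ be distinct positive integers, let $\omega_0=2\pi/T$, and let
$$S(t)=\sum_{i=1}^N\big[A_i\cos(\ell_i\omega_0t)+B_i\sin(\ell_i\omega_0t)\big].$$
The coefficients are independent, with $A_i,B_i\sim\mathcal N(0,\mathsf p_i)$ and $\mathsf p_i>0$. We observe $Y_m=S(t_m)+Z_m$ for $m=1,\dots,M$. The $Z_m$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of $S$. Times may repeat.

With $\hat S(t)=\mathbb E[S(t)\mid Y_1,\dots,Y_M]$, define
$$\mathsf D=\mathbb E\,\frac1T\int_0^T|S(t)-\hat S(t)|^2dt,\qquad 
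\mathsf D_{\min}=\min_{t_1,\dots,t_M}\mathsf D,\qquad 
\mathsf D_{\rm worst}=\sup_{\ell_1,\dots,\ell_N}\mathsf D_{\min}.$$
Thus the times are chosen after the frequencies.

Let $\mathsf D^*$ be the positive solution of
$$\mathsf D^*=\sum_{i=1}^N\Big(\frac1{\mathsf p_i}+\frac{M}{2(\sigma^2+\mathsf D^*)}\Big)^{-1}.\tag{2}$$
After division by $\mathsf D^*$, the right side decreases strictly from $\infty$ to $0$ as $\mathsf D^*$ grows, and it increases with each $\mathsf p_i$. Hence $\mathsf D^*$ exists, is unique, and increases with each $\mathsf p_i$.

We write $j=\sqrt{-1}$ and use $\dagger$ for the conjugate transpose, $\preceq$ for the positive semidefinite order, and $\|X\|_{\rm HS}^2=\operatorname{Tr}X^\dagger X$.

## 3. Overview of Proof Techniques

For the upper bound, we begin with a fictitious measurement of all the coefficients. Its precision is chosen to give distortion $\mathsf D^*$. We withdraw this precision in $M$ equal parts, and show that one real sample compensates for each part.

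For the lower bound, we write the error in a coefficient of normalized variance $p$ as $p/(1+p\gamma)$. Here $\gamma$ is the precision with which the samples reveal that coefficient when all the others count as interference. A sampler could gain in two ways.

First, it could make the precisions large overall by making the sampled harmonics nearly orthogonal. We prevent this by taking the frequencies from many sparse progressions. Under a random shift, these contribute independent positive semidefinite matrices to the covariance of the samples. We replace white noise by these matrices gradually. The expected log-determinant is almost concave along the way, and comparing its slopes at the two ends limits the precisions (Lemma 2).

Second, it could give high precision to strong coefficients at the expense of weak ones. A bound on a log-determinant does not exclude this. We prevent it by giving larger variances to frequencies that lie on more progressions of a second family. Strong coefficients then meet more interference, so their precision is, in the limit, stochastically smaller (Lemma 3).

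A rearrangement inequality (Lemma 4) combines these facts. It shows that no distribution of precisions does better than the constant precision in (2).

## 4. Main Results

### 4.1 Upper bound on distortion

**Theorem 1.** *For all $N$, $M$, frequencies and variances, $\mathsf D_{\min}\le\mathsf D^*$.*

See Appendix A.2 for a proof. It selects the times one by one, each by maximizing a function of one variable.

### 4.2 Lower bound on distortion

The construction has two parameters, a number $\lambda\ge1$ and a large integer $K$.

- Let $\mathcal Q$ consist of the $K$ smallest primes in $[K^2,2K^2]$. They exist for large $K$ by the prime number theorem.
- Let $\mathcal R$ be the shortest initial segment of the primes above $2K^2$ with $\sum_{r\in\mathcal R}1/r\ge\lambda$.
- For $\ell\in\mathbb Z$, let $k(\ell)$ be the number of primes in $\mathcal R$ that divide $\ell$.

Take the $N$ smallest positive integers that are divisible by a prime in $\mathcal Q$. List them as $\ell_1,\dots,\ell_N$ so that
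$$k(\ell_1)\le k(\ell_2)\le\dots\le k(\ell_N).\tag{3}$$

**Theorem 2.** *Let $b\ge1$ and $\varepsilon>0$. Choose $\lambda$, then $K$, then $N$ sufficiently large, and use the frequencies above. For all $M\le bN$, all variances*
$$0<\mathsf p_1\le\dots\le\mathsf p_N\le b\sigma^2/N,$$
*and all sampling times, we have $\mathsf D\ge\mathsf D^*-\varepsilon\sigma^2$.*

See Appendix A.4 for a proof. The variances can always be relabeled in increasing order, so the two theorems give the following.

**Corollary 1.** *For fixed $b$, $(\mathsf D^*-\mathsf D_{\rm worst})/\sigma^2\to0$ as $N\to\infty$, uniformly over $M\le bN$ and $\max_i\mathsf p_i\le b\sigma^2/N$.*

To interpret this, compare (1) and (2) at a common target distortion $\mathsf D$. Equation (2) calls for exactly $1+\mathsf D/\sigma^2$ times as many samples as (1). The placement of the frequencies therefore matters little when the target is far below the noise level, and it can matter greatly when the target is above it.

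### 4.3 Sampling distortion tradeoff for equal variances

**Corollary 2.** *Let all variances equal $\mathsf p$. Fix $SNR=N\mathsf p/\sigma^2$, and let $N\to\infty$ with $M/(2N)\to\rho\in(0,\infty)$. Then*
$$\frac{\mathsf D_{\rm worst}}{N\mathsf p}\ \longrightarrow\ \frac{2}{a+\sqrt{a^2+4\,SNR}},\qquad a=1+(\rho-1)SNR.\tag{4}$$
*The limit is the same if the sampler may also choose a pre-sampling filter with $|H(\omega)|\le1$.*

See Appendix A.5 for a proof.

**Discussion.** At $M=2N$ there is one sample per real coefficient. For a suitably placed band, the normalized distortion is $1/(1+SNR)$ [1, Section 4.3]. The worst-case limit is $2/(1+\sqrt{1+4\,SNR})$. At 30 dB these are about $0.001$ and $0.031$. For $\rho>1$ and high SNR, the limit (4) exceeds the normalized bound (1) by a factor tending to $\rho/(\rho-1)$.

## 5. Extensions

### 5.1 Samples of Unequal Accuracy

Distributing a fixed total precision unevenly among the samples does not circumvent the converse.

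**Proposition 1.** *Theorem 2 remains true if the sampler also chooses the variances $\sigma_m^2$ of the independent noises, subject to $\sum_m\sigma_m^{-2}=M\sigma^{-2}$.*

See Appendix A.5 for a proof.

### 5.2 Bandlimited and Discrete Signals

The spectra in Theorem 2 occupy a vanishing fraction of their band. We now fix the band. Let $\ell_1,\dots,\ell_N$ be a permutation of $1,\dots,N$, and allow zero variances, so that any occupied fraction is possible. Put $W=2N+1$. The Nyquist grid is $\{mT/W:0\le m<W\}$.

In this subsection $Y_m=S(t_m)+Z(t_m)$, where $Z$ is a centered Gaussian process, independent of $S$, that is white in the band:
$$\mathbb E\,Z(t)Z(t')=\frac{\sigma^2}{W}\sum_{|\ell|\le N}e^{j\ell\omega_0(t-t')}.\tag{5}$$
For $0\le M\le W$, define $\mathsf D^\circ$ and $g\in[0,1]$ by
$$\mathsf D^\circ=\sum_{i=1}^N\frac{\mathsf p_i}{1+gW\mathsf p_i/(2\sigma^2)},\qquad \frac MW=g+g(1-g)\frac{\mathsf D^\circ}{\sigma^2}.\tag{6}$$

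**Theorem 3.** *Let $b\ge1$ and $\varepsilon>0$. Assume the noise model (5), $M\le W$, and $0\le\mathsf p_1\le\dots\le\mathsf p_N\le2b\sigma^2/W$. Then (6) has a unique solution, and the following hold.*

*(i) For every permutation, some $M$ distinct points of the Nyquist grid give $\mathsf D\le\mathsf D^\circ+b\sigma^2/(2\sqrt W)$.*

*(ii) Choose $\lambda$, then $K$, then $N$ sufficiently large, independently of $M$ and the variances. Order $1,\dots,N$ as in (3). Then all real sampling times give $\mathsf D\ge\mathsf D^\circ-\varepsilon\sigma^2$.*

See Appendix A.6 for a proof. At distinct grid points the noise (5) is i.i.d. Hence $\mathsf D^\circ$ is also the asymptotic worst-case distortion for the discrete signals of [1, Section 5.2], with odd period and distinct sampling positions. We do not know whether (ii) holds for off-grid samples with i.i.d. noise.

## Appendix A. Proofs

### A.1 Problem Representation in a Matrix Form

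A *system* is a finite family of *members* $(p_i,v_i)$, with $0\le p_i\le b$, $v_i\in\mathbb C^M$ and $\|v_i\|^2\le\rho$. It describes the observation of $\sum_iX_iv_i$ in white noise of unit variance, where the $X_i$ are uncorrelated with variances $p_i$. Define
$$F=\sum_ip_iv_iv_i^\dagger,\qquad R=(I+F)^{-1},\qquad \gamma_i=v_i^\dagger(I+F-p_iv_iv_i^\dagger)^{-1}v_i\in[0,\rho].$$
Put $x_i=p_iv_i^\dagger Rv_i\in[0,1]$. The Sherman–Morrison formula and the identity $FR=I-R$ give
$$v_i^\dagger Rv_i=\frac{\gamma_i}{1+p_i\gamma_i},\qquad \sum_ix_i=M-\operatorname{Tr}R.\tag{7}$$
The total error of the best linear estimator is
$$\mathcal E=\sum_i\big(p_i-p_i^2v_i^\dagger Rv_i\big)=\sum_i\frac{p_i}{1+p_i\gamma_i}.\tag{8}$$

For the signal of Section 2, let $\Lambda=\{\pm\ell_1,\dots,\pm\ell_N\}$ and $n=2N$. The complex Fourier coefficients $(A_i\mp jB_i)/2$ are uncorrelated, with variances $\mathsf p_i/2$. The conditional mean is linear in the samples. After rescaling, Parseval's identity gives $\mathsf D/\sigma^2=\mathcal E/n$ for the system indexed by $\Lambda$ with
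$$p_{\pm\ell_i}=\frac{N\mathsf p_i}{\sigma^2},\qquad v_\ell=\frac1{\sqrt n}\big(e^{j\ell\omega_0t_m}\big)_{m=1}^M,\qquad\rho=\frac Mn.\tag{9}$$
We define $v_\ell$ by (9) for all integers $\ell$. Then
$$v_{\ell+h}=\operatorname{diag}\big(e^{jh\omega_0t_m}\big)\,v_\ell .\tag{10}$$
The diagonal matrix is unitary. Replacing every $v_\ell$ by $v_{\ell+h}$ therefore leaves $\mathcal E$ unchanged.

**Lemma 1.** *Every system has the following properties.*

*(a) Raising variances increases no $\gamma_i$ and does not decrease $\sum_ix_i$.*

*(b) $|\partial\mathcal E/\partial p_i|\le1+b\rho$.*

*(c) Projecting all vectors orthogonally onto a subspace of codimension $c$ increases $\mathcal E$ by at most $bc$.*

**Proof:** Part (a) follows from (7) and the monotonicity of matrix inversion. For (b), differentiating (8) gives
$$\frac{\partial\mathcal E}{\partial p_i}=1-2x_i+\sum_{i'}p_{i'}^2|v_{i'}^\dagger Rv_i|^2 .$$
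The last sum is at most $b\,v_i^\dagger RFRv_i\le b\rho$.

For (c), let $V$ have columns $v_i$ and let $D=\operatorname{diag}(\sqrt{p_i})$. The error covariance is $D(I+DV^\dagger VD)^{-1}D$. It lies between $0$ and $bI$ before and after the projection, and it changes by a matrix of rank at most $c$. $\square$

Setting a variance to zero is the same as deleting the member. By (b), one deletion changes $\mathcal E$ by at most $b(1+b\rho)$.

### A.2 Proof of Theorem 1 (Section 4.1)

Let $\varphi(t)\in\mathbb R^{2N}$ list the values $\cos(\ell_i\omega_0t)$ and $\sin(\ell_i\omega_0t)$. The average of $\varphi\varphi^\dagger$ over a period is $I/2$. Let $C_X$ be the diagonal covariance of the real coefficients, and put $\delta=1/(2\sigma^2+2\mathsf D^*)$. Define
$$C_m=\Big(C_X^{-1}+(M-m)\delta I+\sigma^{-2}\sum_{i\le m}\varphi(t_i)\varphi(t_i)^\dagger\Big)^{-1}.$$
Then $\operatorname{Tr}C_0=2\mathsf D^*$ by (2), and $\operatorname{Tr}C_M=2\mathsf D$. We choose the times so that the trace never increases.

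Suppose $m<M$ and $C=C_m$ has trace at most $2\mathsf D^*$. Let $B=(C^{-1}-\delta I)^{-1}$. This matrix is positive definite, commutes with $C$, and satisfies $B-C=\delta BC$. Put $e=\operatorname{Tr}(B-C)=\delta\operatorname{Tr}BC$. By Cauchy–Schwarz and $\delta\operatorname{Tr}C\le1$,
$$e^2\le\delta^2\operatorname{Tr}C\,\operatorname{Tr}B^2C\le\delta\operatorname{Tr}B^2C=\operatorname{Tr}B^2-\operatorname{Tr}BC.$$
Consequently,
$$e\,(2\sigma^2+\operatorname{Tr}B)=e\,(2\sigma^2+\operatorname{Tr}C)+e^2\le e/\delta+e^2\le\operatorname{Tr}B^2.$$
A sample at time $t$ reduces the trace of $B$ by
$$\frac{\varphi(t)^\dagger B^2\varphi(t)}{\sigma^2+\varphi(t)^\dagger B\varphi(t)}.$$
The maximum of this ratio is at least the ratio of the averages of its numerator and denominator, which is $\operatorname{Tr}B^2/(2\sigma^2+\operatorname{Tr}B)\ge e$. Taking $t_{m+1}$ at a maximum gives $\operatorname{Tr}C_{m+1}\le\operatorname{Tr}C_m$. $\square$

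### A.3 Results Needed for the Proof of Theorem 2

**Lemma 2.** *Let a random system consist of independent groups of fixed sizes, with $n$ members in all. Assume each group takes finitely many values, and let $F_a$ be the contribution of group $a$ to $F$. Suppose that $\sum_a\|\mathbb EF_a\|_{\rm HS}^2\le\delta n$, where $0<\delta\le1/2$. Then, for every $\kappa\ge0$,*
$$\mathbb E\sum_i\big[\log(1+p_i\gamma_i)+\kappa x_i\big]\le\mathbb E\sum_i\log\Big(1+\frac{\rho p_i}{1+\kappa}\Big)+\frac{\kappa^2M}{1+\kappa}+n\delta\Big(2+\kappa+\log\frac1\delta\Big).$$

**Proof:** For $0\le u\le1-\delta$, keep each group independently with probability $u$. Let $\xi_a$ indicate that group $a$ is kept, and set
$$\Delta=\big(1+\kappa(1-\delta-u)\big)I+\sum_a\xi_aF_a,\qquad f(u)=\mathbb E\log\det\Delta .$$
Also set
$$\zeta_a=\frac{1-\xi_a}{1-u},\qquad \tilde F_a=\Delta^{-1/2}F_a\Delta^{-1/2},\qquad U_a=\tilde F_a(I+\tilde F_a)^{-1}.$$
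Multiplying by $\zeta_a$ inside an expectation conditions on $\xi_a=0$. Differentiation therefore gives
$$f'(u)=\mathbb E\sum_a\zeta_a\log\det(I+\tilde F_a)-\kappa\,\mathbb E\operatorname{Tr}\Delta^{-1}.\tag{11}$$

*The second derivative.* We use the identities
$$(I+\tilde F_a)^{-1}(I+\tilde F_a+\tilde F_{a'})(I+\tilde F_{a'})^{-1}=I-U_aU_{a'},$$
$$\operatorname{Tr}\Delta^{-1}-\operatorname{Tr}(\Delta+F_a)^{-1}=\operatorname{Tr}\Delta^{-1}U_a .$$
They yield
$$f''(u)=\mathbb E\Big[\sum_{a\ne a'}\zeta_a\zeta_{a'}\log\det(I-U_aU_{a'})+2\kappa\sum_a\zeta_a\operatorname{Tr}\Delta^{-1}U_a-\kappa^2\operatorname{Tr}\Delta^{-2}\Big].$$
The eigenvalues of $U_aU_{a'}$ lie in $[0,1)$, so $\log\det(I-U_aU_{a'})\le-\operatorname{Tr}U_aU_{a'}$.

Condition on all the $\xi_a$ and on the kept groups. This fixes $\Delta$, while the omitted groups remain independent with their original laws. Let $\bar U_a$ be the conditional mean of $U_a$. For an omitted group,
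$$0\preceq\bar U_a\preceq\Delta^{-1/2}(\mathbb EF_a)\Delta^{-1/2}.$$
Since $\Delta\succeq I$, this gives $\|\bar U_a\|_{\rm HS}\le\|\mathbb EF_a\|_{\rm HS}$. Completing the square and using $\mathbb E\zeta_a^2=1/(1-u)$, we obtain
$$f''(u)\le-\mathbb E\Big\|\sum_a\zeta_a\bar U_a-\kappa\Delta^{-1}\Big\|_{\rm HS}^2+\mathbb E\sum_a\zeta_a^2\|\bar U_a\|_{\rm HS}^2\le\frac{\delta n}{1-u}.$$
Hence
$$f'(1-\delta)\le f'(0)+\delta n\log(1/\delta).\tag{12}$$

*The slope at $u=0$.* Here $\Delta=zI$ with $(1-\delta)(1+\kappa)\le z\le1+\kappa$. Apply Hadamard's inequality to the Gram matrix of each group in (11), and use $-\log(1-\delta)\le2\delta$. This gives
$$f'(0)\le\mathbb E\sum_i\log\Big(1+\frac{\rho p_i}{1+\kappa}\Big)+2\delta n-\frac{\kappa M}{1+\kappa}.$$

*The slope at $u=1-\delta$.* Add the members of an omitted group to $\Delta$ one at a time. Just before member $i$ is added, the matrix is at most $I+F-p_iv_iv_i^\dagger$. That member therefore raises the log-determinant by at least $\log(1+p_i\gamma_i)$, a quantity that does not involve the $\xi_a$.

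Moreover, $0\preceq\Delta^{-1}-R\preceq I$. The rank of this difference is at most the number of omitted members, whose mean is $\delta n$. By (7) and (11),
$$f'(1-\delta)\ge\mathbb E\sum_i\log(1+p_i\gamma_i)-\kappa\Big(M-\mathbb E\sum_ix_i+\delta n\Big).$$
Substituting both slopes in (12) proves the lemma. $\square$

**Lemma 3.** *Consider $n$ members with fixed vectors and fixed integer labels $\ell(i)$. Let $h$ be uniform modulo $\prod_{r\in\mathcal R}r$. Put $k_i=k(\ell(i)-h)$ and $p_i=P(k_i)$, where $P$ is nondecreasing with values in $[\eta,b]$ and $\eta>0$. For a nondecreasing Lipschitz function $\psi:[0,\infty)\to[0,1]$, define*
$$\alpha_m=\frac1n\,\mathbb E\sum_i\mathbf 1[k_i=m]\,\psi(\gamma_i).$$
*Then, with $C=1+\operatorname{Lip}(\psi)(1+b\rho)^2/\eta$,*
$$(m+1)\alpha_{m+1}\le\alpha_m\sum_{r\in\mathcal R}\frac1r+C\sum_{r\in\mathcal R}\frac1{r^2}.$$

**Proof:** A superscript $r$ denotes a quantity computed after removing $r$ from $\mathcal R$. By the Chinese remainder theorem, such quantities are independent of $h\bmod r$. Removing $r$ lowers the variances, so $\gamma_i\le\gamma_i^r$ by Lemma 1(a). Counting the primes that divide $\ell(i)-h$, we get
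$$\begin{aligned}(m+1)\alpha_{m+1}&=\frac1n\sum_r\mathbb E\sum_i\mathbf 1[r\mid\ell(i)-h]\,\mathbf 1[k_i^r=m]\,\psi(\gamma_i)\\&\le\sum_r\frac1r\cdot\frac1n\,\mathbb E\sum_i\mathbf 1[k_i^r=m]\,\psi(\gamma_i^r)=\sum_r\frac{\alpha_m^r}{r}.\end{aligned}$$

It remains to show $\alpha_m^r\le\alpha_m+C/r$. Let $E=\{i:r\mid\ell(i)-h\}$, which has mean size $n/r$. For $i\notin E$, both $k_i$ and $p_i$ are unchanged, so
$$x_i^r-x_i\ge\frac{\eta}{(1+b\rho)^2}(\gamma_i^r-\gamma_i)\ge0 .$$
Lemma 1(a) gives $\sum_ix_i^r\le\sum_ix_i$, and thus $\sum_{i\notin E}(x_i^r-x_i)\le|E|$. It follows that
$$\sum_{i\notin E}\big(\psi(\gamma_i^r)-\psi(\gamma_i)\big)\le(C-1)|E|.$$
The members of $E$ contribute at most $|E|$ more. Taking expectations finishes the proof. $\square$

**Lemma 4.** *Let $k$ be a Poisson random variable and $\gamma$ a bounded nonnegative random variable. Assume that $\Pr(\gamma>y\mid k)$ is nonincreasing in $k$ for every $y$. Let $p=P(k)$, with $P$ as in Lemma 3. Suppose that*
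$$\partial_yG(p,y)=w(p,y)\,\theta(p,y),\qquad w(p,y)=\frac{p^2}{(1+py)^2},\qquad G(p,0)=0,$$
*where $\theta$ is continuous, positive, nonincreasing in $p$ and nondecreasing in $y$. Then, for every constant $\gamma^*\ge0$,*
$$\mathbb E\,G(p,\gamma)\le\mathbb E\,G(p,\gamma^*)\quad\Longrightarrow\quad\mathbb E\frac p{1+p\gamma}\ge\mathbb E\frac p{1+p\gamma^*}.$$

**Proof:** We use Chebyshev's association inequality: two nonincreasing functions of $k$ have nonnegative covariance under any law of $k$.

Let $\bar\theta(y)=\mathbb E[w\theta]/\mathbb E[w]$, with all functions evaluated at $(p,y)$. For $y'>y$, the ratio $w(p,y')/w(p,y)$ is nonincreasing in $p$. The association inequality, together with $\theta(p,y')\ge\theta(p,y)$, shows that $\bar\theta$ is nondecreasing.

Put $\beta(k,y)=\Pr(\gamma>y\mid k)-\mathbf 1[y<\gamma^*]$. This function is nonincreasing in $k$. It is nonpositive for $y<\gamma^*$ and nonnegative otherwise. Therefore, for every $y\ge0$,
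$$\mathbb E[w\theta\beta]\ge\bar\theta(y)\,\mathbb E[w\beta]\ge\bar\theta(\gamma^*)\,\mathbb E[w\beta].$$
The derivative of $p/(1+py)$ in $y$ is $-w$. Integrating over $y\ge0$ gives
$$\mathbb E\big[G(p,\gamma)-G(p,\gamma^*)\big]\ge\bar\theta(\gamma^*)\,\mathbb E\Big[\frac p{1+p\gamma^*}-\frac p{1+p\gamma}\Big].$$
Since $\bar\theta(\gamma^*)>0$, the claim follows. $\square$

### A.4 Proof of Theorem 2 (Section 4.2)

Let $\pi_m=e^{-\lambda}\lambda^m/m!$ and $\eta=\max_m\pi_m$. Since $\eta\to0$ as $\lambda\to\infty$, every sufficiently large $\lambda$ satisfies
$$(1+b)(1+b^2)\eta<\varepsilon.\tag{13}$$
Fix such a $\lambda$, and let $L$ be the product of all primes in $\mathcal Q\cup\mathcal R$.

Suppose the conclusion fails. Then there is a sequence of instances with $K\to\infty$, $N/L\to\infty$ and $\mathsf D<\mathsf D^*-\varepsilon\sigma^2$. All limits below are along this sequence. We use the system (9), in which $p_\ell\le b$ and $\rho\le b$.

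We have $\sum_{\mathcal R}1/r\to\lambda$ and $\sum_{\mathcal R}1/r^2\to0$. Over a period of length $L$, divisibility by different primes is independent. Hence the empirical law of $k(\ell)$ on $\Lambda$ tends to $(\pi_m)$ in total variation.

*Step 1: Rounding the variances.* Let $P(m)$ be the maximum of $\eta$ and of all $p_\ell$ with $k(\ell)\le m$. Then $P$ is nondecreasing with values in $[\eta,b]$. Raise each $p_\ell$ to $P(k(\ell))$.

By (3), the oscillations of $p_\ell$ on the level sets of $k$ add up to at most $b$. Each level set has at most $(\eta+o(1))n$ members. The total increase of the variances is therefore at most $((1+b)\eta+o(1))n$. By Lemma 1(b), $\mathcal E/n$ changes by at most $(1+b)(1+b^2)\eta+o(1)$.

Let $\mathcal E_0$ be the error of the rounded system, and let $\kappa$ be its value of $\mathsf D^*/\sigma^2$. Rounding can only increase $\mathsf D^*$. By (13), we reach a contradiction once we prove, along a subsequence, that
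$$\mathcal E_0/n\ge\kappa-o(1).\tag{14}$$
In the present notation, (2) reads
$$\kappa=\frac1n\sum_{\ell\in\Lambda}\frac{p_\ell}{1+p_\ell\gamma^*},\qquad\gamma^*=\frac{\rho}{1+\kappa}.\tag{15}$$

*Step 2: A random shift.* Let $\mu=\sum_{q\in\mathcal Q}1/q$, so that $1/(2K)\le\mu\le1/K$. In this proof, let $W$ be the largest multiple of $L$ with $n':=\mu W\le n$. Then $n'\ge n-L$.

Let $\ell_{\max}=\max\Lambda$, and let $J$ be the $W$ consecutive integers starting at $-\ell_{\max}$. The set $J$ contains at most $n$ multiples of primes in $\mathcal Q$, whereas $[-\ell_{\max},\ell_{\max}]$ contains $n+1$. Thus $J\subset[-\ell_{\max},\ell_{\max}]$.

Choose $h$ uniformly from $\{0,\dots,L-1\}$. Form a system $\mathcal S_h$ with one group for each $q\in\mathcal Q$, namely
$$\big\{\big(P(k(\ell-h)),\,v_\ell\big):\ \ell\in J,\ \ell\equiv h\pmod q\big\}.$$
A frequency that occurs in several groups gives a separate member in each. The group sizes are $W/q$, and their sum is $n'$.

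By inclusion–exclusion, at least $W(\mu-\mu^2/2)$ distinct frequencies occur in $\mathcal S_h$. Such a frequency $\ell$ belongs to $\Lambda+h$ unless $\ell=h$ or $\ell-h<-\ell_{\max}$. There are at most $L$ exceptions. So $\mathcal S_h$ shares $n-o(n)$ members with the rounded system shifted by $h$. Equation (10) and Lemma 1(b) give, uniformly in $h$,
$$\mathcal E(\mathcal S_h)=\mathcal E_0+o(n).\tag{16}$$

*Step 3: Truncation.* The deterministic matrix $\Sigma=\mu\sum_{\ell\in J}v_\ell v_\ell^\dagger$ has trace $\rho n'$. Let $\Pi$ project onto its eigenspaces with eigenvalues at most $\sqrt K$. The codimension is at most $\rho n'/\sqrt K$. Replace every $v_\ell$ in $\mathcal S_h$ by $\Pi v_\ell$, and call the result $\mathcal S_h'$. By (16) and Lemma 1(c),
$$\mathcal E_0\ge\mathbb E\,\mathcal E(\mathcal S'_h)-o(n).\tag{17}$$

Condition on the residues of $h$ modulo the primes in $\mathcal R$. The groups of $\mathcal S_h'$ are then independent, by the Chinese remainder theorem. Their conditional means satisfy
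$$0\preceq\mathbb EF_q\preceq\frac{b}{q\mu}\,\Pi\Sigma\Pi .$$
Since $\sum_q(q\mu)^{-1}=1$ and $(q\mu)^{-1}\le2/K$,
$$\sum_q\|\mathbb EF_q\|_{\rm HS}^2\le b^2\cdot\frac2K\cdot\sqrt K\,\rho n'\le\frac{2b^3}{\sqrt K}\,n'.$$
Thus Lemma 2 applies conditionally, with $\delta=2b^3/\sqrt K\to0$.

If we condition instead on the residues modulo the primes in $\mathcal Q$, the labels and vectors are fixed, and Lemma 3 applies. Both conclusions survive averaging over the conditioning.

*Step 4: Passing to the limit.* Pick a member $i$ of $\mathcal S_h'$ uniformly at random. The law of $k_i$ tends to $(\pi_m)$, and $\gamma_i\in[0,b]$. Pass to a subsequence along which $(k_i,\gamma_i)$ converges in law to a pair $(k,\gamma)$, $P$ converges pointwise, and $\rho$, $\kappa$ and $\gamma^*$ converge. Use the same letters for the limits, and put $p=P(k)$.

Since $(m+1)\pi_{m+1}=\lambda\pi_m$, Lemma 3 gives
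$$\mathbb E[\psi(\gamma)\mid k=m+1]\le\mathbb E[\psi(\gamma)\mid k=m].$$
Letting $\psi$ increase to the indicator of $(y,\infty)$ shows that $\Pr(\gamma>y\mid k)$ is nonincreasing in $k$.

Next, let
$$G(p,y)=\log(1+py)+\frac{\kappa py}{1+py}.$$
By (15), $\kappa=\mathbb E[p/(1+p\gamma^*)]$. Lemma 2 therefore gives
$$\mathbb E\,G(p,\gamma)\le\mathbb E\log(1+p\gamma^*)+\kappa^2\gamma^*=\mathbb E\,G(p,\gamma^*).$$
This $G$ meets the conditions of Lemma 4 with $\theta(p,y)=y+(1+\kappa)/p$. Hence, by (8),
$$\frac{\mathbb E\,\mathcal E(\mathcal S_h')}{n'}\ \longrightarrow\ \mathbb E\frac p{1+p\gamma}\ \ge\ \mathbb E\frac p{1+p\gamma^*}=\kappa .$$
Together with (17), this proves (14). $\square$

### A.5 Proofs of Corollary 2 and Proposition 1 (Sections 4.3 and 5.1)

For equal variances, put $d=\mathsf D^*/(N\mathsf p)$ and $\rho=M/(2N)$. Equation (2) becomes
$$SNR\cdot d^2+\big(1+(\rho-1)SNR\big)d-1=0 .$$
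Its positive root is the expression in (4), so Corollary 1 gives the limit.

A filter multiplies $v_\ell$ by $H(\ell\omega_0)$. When $|H|\le1$, this decreases $F$ and increases $R$. For equal variances, (7) and (8) give $\mathcal E=p\,(n-M+\operatorname{Tr}R)$, so the filter cannot help. This is the argument of [1, Theorem 2].

For Proposition 1, multiply coordinate $m$ of every $v_\ell$ in (9) by $\sigma/\sigma_m$. This preserves $\|v_\ell\|^2=\rho$ and (10), which are the only properties of the vectors used in Appendix A.4. $\square$

### A.6 Proof of Theorem 3 (Section 5.2)

Now $W=2N+1$. Let $J=\{-N,\dots,N\}$ and
$$p_{\pm\ell_i}=\frac{W\mathsf p_i}{2\sigma^2},\qquad p_0=0,\qquad v_\ell=\frac1{\sqrt W}\big(e^{j\ell\omega_0t_m}\big)_{m=1}^M .$$
Then (6) is equivalent to
$$\frac{\mathsf D^\circ}{\sigma^2}=\frac1W\sum_{\ell\in J}\frac{p_\ell}{1+p_\ell g},\qquad\sum_{\ell\in J}\frac{(1+p_\ell)g}{1+p_\ell g}=M.\tag{18}$$
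The second sum increases strictly from $0$ to $W$ on $[0,1]$, so $g$ exists and is unique. That sum is also nondecreasing in each $p_\ell$. Raising a variance therefore cannot increase $g$ or decrease $\mathsf D^\circ$.

*Part (i).* For a subset $X$ of the grid, the noise is white and $\mathsf D/\sigma^2=\mathcal E/W$. Let $F_X$ be the matrix $F$ of the resulting system. Then
$$\det(I+F_X)=\det\Big(I+\operatorname{diag}(p_\ell)\sum_{t\in X}u_tu_t^\dagger\Big),$$
where the $u_t$ form the orthonormal Fourier basis of $\mathbb C^W$. This determinant is affine in the indicator of each grid point. If the points are included independently with probability $g'$, its mean is therefore $\prod_\ell(1+g'p_\ell)$. Taking $g'=gz/(1-g+gz)$ with $z>0$ gives
$$\sum_X(gz)^{|X|}(1-g)^{W-|X|}\det(I+F_X)=\prod_{\ell\in J}\big(1-g+gz(1+p_\ell)\big).\tag{19}$$

As in [10], draw $X$ with probability proportional to its term in (19) at $z=1$. Since $x_\ell=p_\ell\,\partial_{p_\ell}\log\det(I+F_X)$, differentiating (19) gives $\mathbb Ex_\ell=p_\ell g/(1+p_\ell g)$. The mean distortion is thus $\mathsf D^\circ$.

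By (18) and (19), $|X|$ is distributed as a sum of $W$ independent Bernoulli variables and has mean $M$. Hence $\mathbb E\big||X|-M\big|\le\sqrt W/2$. Add or delete points until exactly $M$ remain. Additions do not increase $\mathcal E$, and each deletion increases it by at most $b$, by Lemma 1(c). This proves (i).

*Part (ii).* Under (5), a repeated sample carries no new information. We may therefore assume that the times are distinct modulo $T$. The normalized noise covariance $\Sigma=\sum_{\ell\in J}v_\ell v_\ell^\dagger$ is then invertible, by the Vandermonde determinant. Put $\tilde v_\ell=\Sigma^{-1/2}v_\ell$. The system $(p_\ell,\tilde v_\ell)_{\ell\in J}$ satisfies
$$\mathsf D/\sigma^2=\mathcal E/W,\qquad\sum_{\ell\in J}\tilde v_\ell\tilde v_\ell^\dagger=I,\qquad\|\tilde v_\ell\|\le1 .$$

Fix $\lambda$ satisfying (13), and take a sequence of counterexamples as in Appendix A.4. Round the variances up to $p_\ell=P(k(\ell))$ as in Step 1. The extra member $\ell=0$ changes $\mathcal E$ by $O(1)$. It suffices to prove $\mathcal E/W\ge\mathsf D^\circ/\sigma^2-o(1)$ along a subsequence for the rounded system, with $\mathsf D^\circ$ defined by (18).

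For $0\le h<L$, let $\mathcal S_h=(P(k(\ell-h)),\tilde v_\ell)_{\ell\in J}$. We first show that its error barely depends on $h$. Put $p_\ell=P(k(\ell))$ for all integers $\ell$. For a finite set $E\subset\mathbb Z$ and $\ell\in E$, define
$$y_\ell(E)=(1+p_\ell)\,v_\ell^\dagger\Big(\sum_{\ell'\in E}(1+p_{\ell'})v_{\ell'}v_{\ell'}^\dagger\Big)^{+}v_\ell,\qquad 
\Phi(E)=\sum_{\ell\in E}\Big(p_\ell-\frac{p_\ell^2}{1+p_\ell}\,y_\ell(E)\Big),$$
where $+$ denotes the pseudoinverse. By (8) and (10), $\mathcal E(\mathcal S_h)=\Phi(J-h)$.

The numbers $y_\ell(E)$ lie in $[0,1]$, and their sum is the rank of $\{v_\ell\}_{\ell\in E}$. Each is the maximum, over vectors $u$ with nonzero denominator, of
$$\frac{(1+p_\ell)|v_\ell^\dagger u|^2}{\sum_{\ell'\in E}(1+p_{\ell'})|v_{\ell'}^\dagger u|^2}.$$
Deleting one index from $E$ therefore decreases none of the remaining $y_\ell$, and raises their sum by at most one. So it changes $\Phi$ by at most $2b$. Comparing $J$ and $J-h$ with their intersection gives
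$$|\mathcal E(\mathcal S_h)-\mathcal E(\mathcal S_0)|\le4bL=o(W).\tag{20}$$

Choose $h$ and a member of $\mathcal S_h$ uniformly at random. Pass to a limit $(k,\gamma)$ as in Step 4, with $g$ also convergent. Lemma 3 again shows that $\Pr(\gamma>y\mid k)$ is nonincreasing in $k$.

Let $G(p,y)=(1+p)y/(1+py)$. In every $\mathcal S_h$, equation (7) and $\sum\tilde v_\ell\tilde v_\ell^\dagger=I$ give
$$\sum_iG(p_i,\gamma_i)=\operatorname{Tr}(I+F)R=M .$$
By (18), the limit satisfies $\mathbb E\,G(p,\gamma)=\mathbb E\,G(p,g)$. Lemma 4 applies with $\theta=(1+p)/p^2$ and $\gamma^*=g$, and yields
$$\lim\frac{\mathbb E\,\mathcal E(\mathcal S_h)}W=\mathbb E\frac p{1+p\gamma}\ \ge\ \mathbb E\frac p{1+pg}=\lim\frac{\mathsf D^\circ}{\sigma^2}.$$
With (20), this proves (ii). $\square$
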